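\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\jj}{{\rm j}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Limits of Second Order Structural Consensus\\ with One or Two Secret Weights per Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In encrypted consensus of double integrators, each link multiplies a position difference and a velocity difference by the same secret time-varying weight. Structural consensus requires convergence for all weight sequences within a distance $\delta$ of their nominal values. This paper asks whether the two differences may carry separate secret weights, in directed leader-following networks with constant gains $\gamma_1,\gamma_2>0$. With a common weight, suitable gains always exist. Under a step size bound, $\gamma_1<\gamma_2^2\lambda_*/2$ is sufficient, where $\lambda_*$ is the least real eigenvalue of any admissible grounded Laplacian. For every $\delta\in(0,1)$, the factor $1/2$ is the best one valid on all networks. On each network, the condition is also necessary up to a factor depending only on the relative range of the weights. With separate weights and unit nominal values, suitable gains exist for every $\delta<1$ if and only if the graph is acyclic. On a bidirectional chain they cease to exist at a length of order $1/\delta$, although gains that stabilize all constant weights exist at every length.
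\end{abstract}

\end{frontmatter}

\section{Introduction}

Consensus of multi-agent systems (MASs) is well understood when the agents are of first order. The coupling weights may then vary freely between positive bounds, because each update is an averaging operation \cite{jadbabaie,moreau}. Second order agents are more delicate. For constant weights, the position gain $\gamma_1$ and the velocity gain $\gamma_2$ must be matched to the Laplacian spectrum \cite{yu,xie}. For time-varying weights, the spectrum no longer decides convergence.

Time variation is introduced on purpose in encrypted consensus. Using the Paillier cryptosystem, an agent multiplies an encrypted state difference by a secret weight before returning it to a neighbor \cite{ruan,fang2018}. Fang, Chen and Zamani \cite{fang2022} extended this design to directed networks. They formulated {\it structural consensus}, which is convergence for every weight sequence that stays within a distance $\delta$ of the nominal weights.

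Their second order algorithm processes position and velocity in two separate ciphertext operations, but uses the same secret weight in both. The decrypted message is therefore a positive multiple of one publicly known combination of the two differences. Drawing a separate weight for each operation would make the combination secret as well, with no additional encryption. This suggests the question studied here. Is the common weight needed for structural consensus, and which gains can be used with and without it?

The existing results do not settle either case. For a common weight, a continuity argument in \cite{fang2018} gives an unspecified small range $\delta$ on undirected graphs. Other results for time-varying networks use absolute velocity damping \cite{lin}, a dwell time \cite{wen}, balanced graphs \cite{sevim}, or a different protocol with additional messages \cite{hansson}. Theorem~2 of \cite{fang2022} addresses the present setting, but its proof infers convergence of a matrix product from the spectra of the factors, and we give a counterexample to its statement. Different position and velocity couplings have been studied with constant weights; see, e.g., \cite{goldin,herman}. It is also known that fixed gains can lose stability as a directed network grows \cite{tegling}, in which case retuning the gains restores it.

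Our answer has two parts. For a common weight, let $\lambda_*$ be the least real eigenvalue of any admissible grounded Laplacian. Under a step size bound, $\gamma_1<\gamma_2^2\lambda_*/2$ gives structural consensus on every leader-following network. Conversely, every network fails once $\gamma_1\ge C_1\beta^{-2}\gamma_2^2\lambda_*$, where $\beta$ is the relative range of the weights and $C_1$ is an absolute constant. The factor $1/2$ cannot be increased uniformly over networks, however small $\delta$ is. With constant weights and small steps, any factor below $1$ would do.

For separate weights, with unit nominal values, the problem can become unsolvable. Every directed cycle rules out all positive gains when $\delta$ is close enough to $1$, whereas acyclic graphs are solvable for every $\delta<1$. A small range does not remove the obstruction. A bidirectional chain of $N$ followers is solvable if $N<1/(12\delta)$ and unsolvable if $N\ge C_2/\delta$, for an absolute constant $C_2$. No test on constant weights can detect this failure.

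Several ingredients have earlier origins. The change of coordinates in the sufficiency proofs is of the kind used in \cite{lin}. Optimization of a Perron root over independent rows is developed in \cite{blondel,nesterov}. Parametric resonance in second order consensus was studied in \cite{baumann}. The interpretation of a small weight asymmetry as a transport term appears in \cite{barooah}, and the conversion of an oscillation into a steady force is a standard effect in vibrational mechanics \cite{blekhman}. The optimality of a maximum norm bound under time variation has an analogue in robust control \cite{khammash}, where the perturbations are arbitrary norm-bounded operators.

Section~\ref{sec-problem} states the problem. Sections~\ref{sec-common} and \ref{sec-separate} treat common and separate weights, respectively. Section~\ref{sec-example} contains two examples, and Section~\ref{sec-conclusion} closes the paper.

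\section{Problem Formulation}\label{sec-problem}

Consider a leader, labeled $0$, and followers $1,\dots,N$ on a directed graph without self-loops. Let $\mathbb{N}_i$ be the set of agents whose states are used by agent $i$. We assume throughout that $\mathbb{N}_0=\emptyset$ and that a directed path leads from the leader to every follower. Each link $j\in\mathbb{N}_i$ has a nominal weight $\bar a_{ij}>0$, and $0<\delta<\min\bar a_{ij}$. For constant gains $\gamma_1,\gamma_2>0$, the agents obey
\begin{align}
p_i[k+1]&=p_i[k]+v_i[k],\nonumber\\
v_i[k+1]&=v_i[k]+\gamma_1\sum_{j\in\mathbb{N}_i}a_{ij}[k](p_j[k]-p_i[k])\nonumber\\
&\qquad\quad+\gamma_2\sum_{j\in\mathbb{N}_i}b_{ij}[k](v_j[k]-v_i[k]).\label{model}
\end{align}
The weights are {\it admissible} if $a_{ij}[k],b_{ij}[k]\in[\bar a_{ij}-\delta,\bar a_{ij}+\delta]$. They are {\it common} if $b_{ij}[k]=a_{ij}[k]$ is imposed, as in \cite{fang2022}, and {\it separate} if it is not. In both cases, the weights of two opposite links are chosen by different agents and need not agree.

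We subtract the leader's trajectory from all states, so that $p_0=v_0=0$. Let $p=[p_1,\dots,p_N]^{\mathsf T}$ and $\Delta p[k]=p[k+1]-p[k]$. Then $v=\Delta p$, and \eqref{model} becomes
\begin{equation}\label{error}
\Delta^2p+\gamma_1L^a[k]\,p+\gamma_2L^b[k]\,\Delta p=0 .
\end{equation}
Here $L^a$ is the grounded Laplacian, given by $(L^ax)_i=\sum_{j\in\mathbb{N}_i}a_{ij}(x_i-x_j)$ with $x_0=0$, and $L^b$ is defined likewise. We write $\bar L$ for the nominal matrix, and $L[k]$ for $L^a[k]=L^b[k]$ when the weights are common.

\begin{definition}\label{def-sc}
The MAS achieves structural consensus with common (respectively, separate) weights if every solution of \eqref{error} tends to zero for every admissible sequence of common (respectively, separate) weights. The problem is solvable if this holds for some $\gamma_1,\gamma_2>0$.
\end{definition}

\begin{remark}\label{rmk-initial}
In \cite{fang2022}, the weights at $k=0$ are the nominal ones. This gives the same notion. Let $V$ be the subspace of states $(p,v)$ from which all admissible sequences lead to zero. It is invariant under all admissible transition matrices. Comparing two multiples of the nominal weights shows that it is invariant under the invertible map $J(p,v)=(p+v,v)$. The convention of \cite{fang2022} requires $V$ to contain the range of the nominal transition matrix. That range contains $Jx$ for $x=(\gamma_2u,-\gamma_1u)$ and every $u\in\mathbb{R}^N$. Hence $x\in V$ and $Jx-x=(-\gamma_1u,0)\in V$, so $V=\mathbb{R}^{2N}$.
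\end{remark}

Every admissible grounded Laplacian $L$ is a nonsingular M-matrix, and we use the following standard facts \cite{berman}. The matrix has a least real eigenvalue $\lambda(L)$, which satisfies $0<\lambda(L)\le\min_iL_{ii}$. For $\lambda<\lambda(L)$, the matrix $(L-\lambda I)^{-1}$ is nonnegative, and it is positive if $L$ is irreducible. If $L\xi\ge\lambda\xi$ for a positive vector $\xi$, then $\lambda(L)\ge\lambda$. All such inequalities are entrywise. Define
\begin{equation}\label{constants}
\lambda_*=\min_{L\ {\rm admissible}}\lambda(L),\quad
\bar d=\max_i\sum_{j\in\mathbb{N}_i}(\bar a_{ij}+\delta),\quad
\beta=\frac{\delta}{\max\bar a_{ij}} .
\end{equation}
By compactness, $0<\lambda_*\le\bar d$. We also write $\eta=\gamma_1/\gamma_2$ and $g=\gamma_1/\gamma_2^2$.

All negative results below are proved by prescribing a trajectory and then solving for the weights. Each weight occurs in one scalar equation only, and a sum $\sum_rt_rx_r$ with $|t_r|\le\delta_r$ takes every value of modulus at most $\sum_r\delta_r|x_r|$. It is therefore enough to check one inequality for each agent and each time.

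When a sequence is sampled from a function of the phase $\phi=\theta k$, we write $\Delta=\theta D$. The operator $D$ multiplies $e^{\jj r\phi}$ by
\begin{equation}\label{dr}
d_r=(e^{\jj r\theta}-1)/\theta,
\end{equation}
which is analytic in $\theta$ and equals $\jj r$ at $\theta=0$.

\section{Structural Consensus with a Common Weight}\label{sec-common}

\subsection{Gain Conditions on an Arbitrary Network}

Two lemmas prepare the first theorem. The first one shows that every network contains a scalar system whose weight can be modulated just above $\lambda_*$. Its part (i) is known in substance \cite{blondel,nesterov}.

\begin{lemma}\label{lem-perron}
(i) For each $\lambda<\lambda_*$, there is a positive vector $\xi$ such that $L\xi\ge\lambda\xi$ for all admissible $L$.

(ii) There is a vector $\xi_*\ne0$ such that, for each $\mu\in[\lambda_*,(1+2\beta)\lambda_*]$, some admissible $L$ satisfies $L\xi_*=\mu\xi_*$.
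\end{lemma}

\noindent{\it Proof:}
Let $\lambda<\lambda_*$. Choose an admissible $L_0$ that maximizes the sum of the entries of the positive vector $\xi=(L_0-\lambda I)^{-1}\mathbf{1}$. Suppose that $((L-\lambda I)\xi)_i<1$ for some admissible $L$. Replacing row $i$ of $L_0$ by row $i$ of $L$ gives an admissible $L_1$ with $(L_1-\lambda I)\xi=\mathbf{1}-t\mathbf{e}_i$, where $t>0$ and $\mathbf{e}_i$ is a coordinate vector. Then $(L_1-\lambda I)^{-1}\mathbf{1}=\xi+t(L_1-\lambda I)^{-1}\mathbf{e}_i$ has a larger sum, a contradiction. With $S_i(\xi)=\sum_{j\in\mathbb{N}_i}|\xi_i-\xi_j|$ and $\xi_0=0$, we obtain
\begin{equation}\label{rowmin}
\min_L(L\xi)_i=(\bar L\xi)_i-\delta S_i(\xi)=\lambda\xi_i+1 .
\end{equation}
This proves (i). It also gives $\lambda_*\ge\lambda+1/\|\xi\|_\infty$, so $\|\xi\|_\infty\to\infty$ as $\lambda\uparrow\lambda_*$.

Let $\xi_*\ge0$ be a limit point of $\xi/\|\xi\|_\infty$. By \eqref{rowmin}, the entry $(L\xi_*)_i$ ranges over
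\[
[\lambda_*\xi_{*i},\ \lambda_*\xi_{*i}+2\delta S_i(\xi_*)] .
\]
Moreover, $\lambda_*\xi_{*i}\le(\bar L\xi_*)_i\le(\max\bar a_{ij})S_i(\xi_*)$, so this interval contains $\mu\xi_{*i}$. The rows can be chosen independently, which proves (ii).
\eproof

\begin{lemma}\label{lem-resonance}
There is an absolute constant $c_0>0$ with the following property. If $a,b>0$, $0<\sigma\le1$ and $b\le c_0\sigma\sqrt a$, then
\begin{equation}\label{scalar}
\Delta^2x+(1+u[k])(ax+b\Delta x)=0
\end{equation}
has a solution not tending to zero for some sequence with $|u[k]|\le\sigma$.
\end{lemma}

\noindent{\it Proof:}
If $a\ge b$, take $u=0$. The characteristic roots then have product $1-b+a\ge1$.

Now let $a<b$ and $\zeta=b/\sqrt a$, so that $\sqrt a<\zeta\le c_0$. All implied constants below are absolute, and $c_0$ is taken small. Choose $z=e^{\jj\theta}$ with $0<\theta<\pi$ and $|z-1|^2=a$, and put
\begin{equation}\label{Phi}
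\Phi(z)=1+\frac{(z-1)^2}{a+b(z-1)} .
\end{equation}
We have $(z-1)^2=-az$, $b|z-1|/a=\zeta$, and $z^3-1=(z-1)(3+O(\zeta))$. Hence $\Phi(z)=O(\zeta)$ and $\Phi(z^3)=-8+O(\zeta)$. For real $\kappa$, define
\[
w(\phi)=\sin\phi+\kappa(\cos3\phi-\cos\phi)=(1-2\kappa\sin2\phi)\sin\phi ,
\]
and let $x$ be the trigonometric polynomial in $\phi=\theta k$, with harmonics $1$ and $3$, that solves $ax+b\Delta x=w$. The function $R=\Delta^2x+w$ equals
\[
R(\phi)=\Im\big(\Phi(z)e^{\jj\phi}\big)+\kappa\,\Re\big(\Phi(z^3)e^{3\jj\phi}-\Phi(z)e^{\jj\phi}\big).
\]
Select $\kappa$ so that $R(0)=0$. Then $\kappa=O(\zeta)$, $R(\pi)=0$ and $R'=O(\zeta)$. It follows that $|R|\le O(\zeta)|\sin\phi|\le\sigma|w|$ when $c_0$ is small enough. Thus \eqref{scalar} holds with $u=-R/w$, where $u=0$ at the zeros of $w$. Since $w(\theta k)$ does not tend to zero, neither does $x$.
\eproof

\begin{theorem}\label{thm-common}
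Consider the MAS \eqref{model} with common weights.

(i) It achieves structural consensus, at an exponential rate, if
\begin{equation}\label{sufficient}
\gamma_2\bar d\le1,\qquad\gamma_1<\tfrac12\gamma_2^2\lambda_* .
\end{equation}

(ii) There is an absolute constant $C_1$ such that it does not achieve structural consensus if $\gamma_1\ge C_1\beta^{-2}\gamma_2^2\lambda_*$.
\end{theorem}

\noindent{\it Proof:}
(i) In the coordinates $p$ and $y=p+v/\eta$, the system is
\begin{align}
p[k+1]&=(1-\eta)p[k]+\eta y[k],\nonumber\\
y[k+1]&=-\eta p[k]+\big((1+\eta)I-\gamma_2L[k]\big)y[k].\label{py}
\end{align}
Choose $\lambda<\lambda_*$ with $2\eta<\gamma_2\lambda$, and note that $\gamma_2\lambda<1$. Take $\xi$ from Lemma~\ref{lem-perron}(i) and put $\|x\|_\xi=\max_i|x_i|/\xi_i$. The matrix $(1+\eta)I-\gamma_2L[k]$ is nonnegative and maps $\xi$ to a vector at most $(1+\eta-\gamma_2\lambda)\xi$. Therefore
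\begin{equation}\label{comparison}
\begin{bmatrix}\|p[k+1]\|_\xi\\ \|y[k+1]\|_\xi\end{bmatrix}
\le\begin{bmatrix}1-\eta&\eta\\ \eta&1+\eta-\gamma_2\lambda\end{bmatrix}
\begin{bmatrix}\|p[k]\|_\xi\\ \|y[k]\|_\xi\end{bmatrix}.
\end{equation}
The constant matrix is positive, with row sums $1$ and $1+2\eta-\gamma_2\lambda<1$. Its spectral radius is thus less than one.

(ii) Put $\bar\mu=(1+\beta)\lambda_*$. If $|u[k]|\le\beta/2$, Lemma~\ref{lem-perron}(ii) provides admissible matrices with $L[k]\xi_*=(1+u[k])\bar\mu\xi_*$. Then $p=x\xi_*$ solves \eqref{error} whenever $x$ solves \eqref{scalar} with $a=\gamma_1\bar\mu$ and $b=\gamma_2\bar\mu$. The hypothesis gives $b^2/a\le2\beta^2/C_1$. With $C_1=8/c_0^2$, Lemma~\ref{lem-resonance} applies for $\sigma=\beta/2$.
\eproof

\begin{remark}
By \eqref{rowmin}, $\lambda<\lambda_*$ holds exactly when some $\xi\ge\mathbf{1}$ satisfies $(\bar L\xi)_i-\delta S_i(\xi)\ge\lambda\xi_i+1$ for all $i$. Hence $\lambda_*$ can be found by bisection and linear programming.
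\end{remark}

\begin{remark}
The order $\beta^{-2}$ in part (ii) cannot be reduced. Take one follower with unit nominal weight, $\delta\le1/4$, $a=\gamma_1$, $b=\gamma_2$ and $2a\le b\le1/2$. The nominal loop is stable, so the small gain theorem gives structural consensus if $|\Phi|>\delta$ on the unit circle. There $\Phi=1-s/q$, where $s=|z-1|^2$, $q=b-(b-a)\bar z$ and $|q|^2\le\min\{1,a^2+b^2s\}$. If $|q-s|\le\delta|q|$, then $\frac34|q|\le s\le\frac54$ and $\frac38b\sqrt s\le|\Im q|\le\delta|q|$. These inequalities give $|q|\le3a/\sqrt5$ and then $b^2\le13\delta^2a$. So $\gamma_1<\gamma_2^2/(13\delta^2)$ suffices in this case.
\end{remark}

\subsection{Optimality of the Factor $1/2$}

For comparison, we first express a sufficient condition for constant weights in terms of $\lambda_*$. It is a convenient special case of the fixed topology theory \cite{xie}.

\begin{lemma}\label{lem-frozen}
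If $\gamma_2\bar d\le1$ and $\gamma_1\le\gamma_2^2\lambda_*/(1+2\gamma_2\lambda_*)$, then all constant admissible common weights give consensus.
\end{lemma}

\noindent{\it Proof:}
Let $\ell=\gamma_2\lambda_*$. The closed-loop eigenvalues are the roots of $z^2-z+\eta-\nu(z-1+\eta)$, where $\nu$ is an eigenvalue of the nonnegative matrix $I-\gamma_2L$. Thus $|\nu|\le1-\ell$. For $|z|=1$ and $s=|z-1|^2$,
\[
|z^2-z+\eta|^2=\eta^2+(1-3\eta)s+\eta s^2,\quad|z-1+\eta|^2=\eta^2+(1-\eta)s .
\]
The bound $\eta\le\ell/(1+2\ell)$ implies $1-3\eta\ge(1-\ell)^2(1-\eta)$. Hence $|\nu(z-1+\eta)|<|z^2-z+\eta|$ on the unit circle. Both roots of $z^2-z+\eta$ lie inside the circle, and Rouch\'e's theorem completes the proof.
\eproof

The next lemma supplies the shape of a destabilizing wave. The bound $\mu<2$ in it is the source of the factor $1/2$.

\begin{lemma}\label{lem-wave}
For each $\mu\in(0,2)$, there is a smooth periodic function $P$ such that $Y=P+P'$ satisfies $|Y|=1$ and $P''+\mu Y=0$ at every zero of $Y'$.
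\end{lemma}

\noindent{\it Proof:}
For $\omega>0$ and $\chi\in\mathbb{R}$, let $Y(t)$ be the cosine of the polar angle of $(\cos\omega t+\chi\sin\omega t,\ \sin\omega t)$. This angle has a positive derivative, so $Y'$ vanishes exactly at the multiples of $\pi/\omega$. Also, $Y(0)=1$ and $Y(t+\pi/\omega)=-Y(t)$. Put
\[
P(t)=\int_0^\infty e^{-s}Y(t-s)\,ds,
\]
so that $P+P'=Y$. As $\chi\to\pm\infty$, $Y(t)$ tends to $\pm\,{\rm sign}(\sin\omega t)$ almost everywhere, and $P(0)\to\mp\tanh(\pi/(2\omega))$. For small $\omega$, continuity therefore gives a value of $\chi$ with $P(0)=1-\mu$. Then $P''(0)=-P'(0)=P(0)-Y(0)=-\mu Y(0)$. Antiperiodicity covers the other zeros of $Y'$.
\eproof

\begin{theorem}\label{thm-half}
For every $\delta\in(0,1)$ and $c>1/2$, there is a network with unit nominal weights that has the following property. Whenever $\gamma_2\bar d\le1$ and $\gamma_1=c\gamma_2^2\lambda_*$, some admissible common weights produce an exponentially growing solution. If $c<1$, the network can be chosen so that the same gains give consensus for all constant admissible common weights.
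\end{theorem}

\noindent{\it Proof:}
Place $N>2m$ followers on a ring. Each uses the leader and the $m$ nearest followers on either side. Every admissible $L$ satisfies $L\mathbf{1}\ge(1-\delta)\mathbf{1}$, and equality is attained. Hence $\lambda_*=1-\delta$, $g=c(1-\delta)$ and $\eta\le c/m$. With $y=p+\Delta p/\eta$, equation \eqref{error} reads
\begin{equation}\label{ringeq}
g\eta^{-2}\Delta^2p+L[k]y=0 .
\end{equation}

Since $c>1/2$, we can choose $a_0\in(1-\delta,1)$ with $\mu=a_0/g<2$. Put $\delta_1=a_0-(1-\delta)$, so that all weights in $[a_0-\delta_1,a_0+\delta_1]$ are admissible. Take $P$ and $Y$ from Lemma~\ref{lem-wave}, with period $T$. There is $B>0$ such that
\begin{equation}\label{strict}
|gP''+a_0Y|<\delta_1|Y|+B|Y'|\quad\mbox{everywhere}.
\end{equation}
Indeed, the open sets on which this inequality holds increase with $B$. They cover a period, because the left side vanishes and $|Y|=1$ wherever $Y'=0$.

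Let $N=\lceil\delta Tm^2/B\rceil$ and $h=T/N$. With $t=\eta k$, prescribe
\[
p_i[k]=e^{t/m}P(t+ih).
\]
Then $y_i=e^{t/m}\tilde Y(t+ih)$ and $\eta^{-2}\Delta^2p_i=e^{t/m}\tilde Z(t+ih)$ for $T$-periodic functions $\tilde Y,\tilde Z$. As $m\to\infty$, we have $\tilde Y\to Y$ in $C^2$ and $\tilde Z\to P''$ in $C^0$, uniformly for $0<\eta\le c/m$.

Write $W_r(x)=\tilde Y(x+rh)-\tilde Y(x)$. Admissible weights satisfying \eqref{ringeq} exist if
\begin{equation}\label{ringtest}
\Big|g\tilde Z+a_0\tilde Y-\sum_{0<|r|\le m}W_r\Big|\le\delta_1|\tilde Y|+\delta\sum_{0<|r|\le m}|W_r|
\end{equation}
at every point. Taylor's formula gives
\[
\sum W_r=O(m^3h^2),\qquad\sum|W_r|=m(m+1)h|\tilde Y'|+O(m^3h^2).
\]
By the choice of $N$, $m^3h^2\to0$ and $\delta m(m+1)h\to B$. The two sides of \eqref{ringtest} thus converge uniformly to those of \eqref{strict}. For large $m$, both \eqref{ringtest} and $N>2m$ hold, and the prescribed solution grows exponentially. If $c<1$, Lemma~\ref{lem-frozen} applies for large $m$, since $\gamma_2\lambda_*\le1/m$.
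\eproof

\begin{remark}
On a large ring, small asymmetries of the weights can transport the profile $y$ at high speed. They have no such effect at its extrema, where only the links to the leader oppose growth. A smaller $\delta$ is compensated by a larger ring, which is why the optimal factor does not depend on $\delta$.
\end{remark}

\section{Structural Consensus with Separate Weights}\label{sec-separate}

In this section all nominal weights equal one, so $\beta=\delta\in(0,1)$. No step size bound is assumed. The following lemma restricts the gains that need to be examined.

\begin{lemma}\label{lem-gains}
If the nominal weights give consensus, then $\gamma_1<\gamma_2<4$.
\end{lemma}

\noindent{\it Proof:}
For each eigenvalue $\mu$ of $\bar L$, both roots of
\[
z^2-(2-\gamma_2\mu)z+1-(\gamma_2-\gamma_1)\mu
\]
lie inside the unit circle. Their product for $\mu=\lambda(\bar L)$ gives $\gamma_1<\gamma_2$. The trace of $\bar L$ is at least $N$, so some eigenvalue has $|\mu|\ge1$. For it, $|2-\gamma_2\mu|<2$ gives $\gamma_2<4$.
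\eproof

\subsection{Topologies That Tolerate Every Range}

\begin{theorem}\label{thm-cycle}
Consider the MAS \eqref{model} with separate weights and unit nominal values.

(i) If the graph has no directed cycle, the problem is solvable for every $\delta\in(0,1)$.

(ii) If the graph has a directed cycle, possibly of length two, there is $\delta_0<1$ such that the problem is unsolvable for every $\delta\in[\delta_0,1)$.
\end{theorem}

\noindent{\it Proof:}
(i) After ordering the agents, the system is block triangular with bounded coefficients. It suffices to make the diagonal blocks uniformly exponentially stable. Each has the form
\[
\Delta^2x+\gamma_1a[k]x+\gamma_2b[k]\Delta x=0,\qquad a[k],b[k]\in[1-\delta,\bar d].
\]
Take $\gamma_2=1/\bar d$, $\nu=\gamma_2(1-\delta)/2$ and $\gamma_1=\nu^2/\bar d$. In the coordinates $(x,\,x+\Delta x/\nu)$, the transition matrix is
\[
\begin{bmatrix}1-\nu&\nu\\ \gamma_2b-\nu-\gamma_1a/\nu\ \ &1+\nu-\gamma_2b\end{bmatrix}.
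\]
It is nonnegative, with row sums $1$ and $1-\gamma_1a/\nu$. Any product of two such matrices has induced maximum norm at most $1-\gamma_1(1-\delta)$.

(ii) Let $S$ be a strongly connected component containing a cycle. The agents outside $S$ that influence $S$ are not influenced by it. We start them at zero, where they remain. The agents in $S$ then obey \eqref{error} with the corresponding principal submatrices. The submatrix $M$ of $\bar L$ is an irreducible nonsingular M-matrix, so $M^{-1}$ is positive. Choose $f\in S$ with a neighbor outside $S$, and choose $m\in S\setminus\{f\}$.

By Lemma~\ref{lem-gains}, we may assume $\gamma_2<4$. Suppose first that $g\le1$. Let $\theta=\omega\gamma_2$, where $\omega>0$ is small. We seek a real trigonometric polynomial $x(\phi)\in\mathbb{R}^S$, of degree two and mean zero, with
\begin{align}
\omega^2D^2x_i+(g+\omega D)(Mx)_i&=0,\qquad i\in S\setminus\{f,m\},\nonumber\\
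\omega D(Mx)_m&=\sin\phi,\label{cyclesys}\\
\omega^2D^2x_m&=-\sin\phi-\tfrac14\cos2\phi .\nonumber
\end{align}
On the harmonic $r\in\{1,2\}$, these $|S|$ equations prescribe $x_m$, $(Mx)_m$, and $\mu_rx_i+(Mx)_i$ for $i\ne f,m$, where
\[
\mu_r=\frac{\omega^2d_r^2}{g+\omega d_r},\qquad|\mu_r|\le\frac{\omega|d_r|^2}{|\Im d_r|}=O(\omega).
\]
For $\mu_r=0$, this linear system is nonsingular. A homogeneous solution is a multiple of the positive vector $M^{-1}\mathbf{e}_f$ and has $x_m=0$, so it vanishes. We can therefore fix $\omega$, depending only on the graph, so that \eqref{cyclesys} is solvable. The functions $x$, $Dx$ and $D^2x$ are then bounded uniformly in $g\le1$ and $\gamma_2<4$.

For a small $\kappa>0$, prescribe $p=M^{-1}\mathbf{e}_m+\kappa gx$ on $S$. After division by $\kappa\gamma_1$, equation \eqref{error} becomes
\begin{equation}\label{cycleeq}
\omega^2D^2x+\omega L^bDx+\kappa^{-1}L^ap=0 .
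\end{equation}
The agents $i\ne f,m$ satisfy it with nominal weights. Agent $m$ satisfies it with
\[
b_{mj}=1-\tfrac12\sin\phi,\qquad a_{mj}=\frac{\kappa}{4(Mp)_m},\qquad j\in\mathbb{N}_m,
\]
because $(1-\frac12\sin\phi)\sin\phi+\frac14=\sin\phi+\frac14\cos2\phi$. Agent $f$ uses nominal weights, except for the position weight $1+\alpha$ on one link from outside $S$. It satisfies \eqref{cycleeq} when
\[
\alpha=-\frac{\kappa}{p_f}\big(\omega^2D^2x_f+(g+\omega D)(Mx)_f\big).
\]
Here $p_f=(M^{-1})_{fm}+O(\kappa)$ and $(Mp)_m=1+O(\kappa)$. For a small $\kappa$ depending only on the graph, all weights lie in $[\kappa/8,3/2]$. They are admissible when $\delta\ge1-\kappa/8$. The solution does not tend to zero, since $(Mv)_m$ is a nonzero multiple of $\sin\theta k$.

It remains to treat $g>1$. Common weights are a special case of separate weights, and $\lambda_*\le(1-\delta)\lambda(\bar L)$. For $\delta$ close to one, $C_1\delta^{-2}\lambda_*\le1$, and Theorem~\ref{thm-common}(ii) excludes these gains too.
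\eproof

\begin{remark}
In this construction, agent $f$ converts a steady position offset into an oscillating force. Agent $m$ modulates its velocity weights in step with the oscillation and converts it back into a steady force. The cycle returns that force to $f$ and sustains the offset. Reducing $\gamma_1$ scales both forces equally, so it cannot break the loop.
\end{remark}

\subsection{Bidirectional Chains with a Small Range}

Consider the chain with $\mathbb{N}_i=\{i-1,i+1\}$ for $1\le i<N$ and $\mathbb{N}_N=\{N-1\}$.

\begin{theorem}\label{thm-chain}
There is an absolute constant $C_2$ such that the following statements hold for the chain with separate weights and unit nominal values.

(i) If $N<1/(12\delta)$, the problem is solvable.

(ii) If $N\ge C_2/\delta$, the problem is unsolvable.

(iii) For every $N$ and $\delta\in(0,1)$, one pair of gains gives consensus for all constant admissible separate weights.
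\end{theorem}

\noindent{\it Proof:}
Define $Q$ by $(Qx)_i=x_i-x_{i-1}$. Then $L^a=U^aQ$, where $U^a$ is upper bidiagonal with diagonal entries $a_{i,i-1}$ and superdiagonal entries $-a_{i,i+1}$. Likewise $L^b=U^bQ$. The nominal matrix is $\bar L=Q^{\mathsf T}Q$, whose eigenvalues lie in $[N^{-2},4]$ because $\|Q^{-1}\|_2\le N$ and $\|Q\|_2\le2$.

(i) Take $\gamma_2=1/4$ and $\eta=\gamma_2/(4N^2)$. Regard the system as the nominal one driven by
\[
w=-\gamma_1(U^a-Q^{\mathsf T})Qp-\gamma_2(U^b-Q^{\mathsf T})Qv .
\]
Let $\|\cdot\|$ be the $\ell^2$ norm over a finite horizon. Then
\begin{equation}\label{wbound}
\|w\|\le2\delta(\gamma_1\|Qp\|+\gamma_2\|Qv\|).
\end{equation}
The input adds $w/\eta$ to the second equation in \eqref{py}, with $L[k]=\bar L$. Consider the scalar mode of an eigenvalue $\lambda$ of $\bar L$, for which $4\eta\le\gamma_2\lambda\le1$. Its free response decays exponentially, as in \eqref{comparison}. Its forced response satisfies $\|p\|\le\|y\|$ and $(\gamma_2\lambda-2\eta)\|y\|\le\|w\|/\eta$, so that $\gamma_1\sqrt\lambda\,\|y\|\le2N\|w\|$. Summing squares over the modes and using $\gamma_2v=\gamma_1(y-p)$, we obtain
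\[
\gamma_1\|Qp\|+\gamma_2\|Qv\|\le6N\|w\|+K,
\]
where $K$ does not depend on the horizon. Since $12\delta N<1$, this and \eqref{wbound} show that $p$ and $v$ are square summable.

(ii) By Lemma~\ref{lem-gains}, assume $\gamma_1<\gamma_2<4$. Since $N\ge C_2$, we may also assume that $N$ exceeds any fixed absolute constant. Define $\theta>0$, $\varepsilon\in(0,1)$ and the operator $\mathcal K$ by
\[
N^2\theta^2=\gamma_1+\gamma_2\theta,\qquad\varepsilon=\frac{\gamma_1}{N^2\theta^2},\qquad\mathcal K=\varepsilon+(1-\varepsilon)D .
\]
Then $\theta\le3/N$ and $\gamma_1+\gamma_2\Delta=N^2\theta^2\mathcal K$.

Number the agents from the free end by $q_n=p_{N-n}$. Put $e_n=q_{n+1}-q_n$ and $e_{-1}=0$. Each agent varies only the two weights of its neighbor nearer to the leader. A trajectory with $q_N=0$ is then admissible if, for $0\le n<N$,
\begin{equation}\label{chaintest}
|D^2q_n-N^2\mathcal K(e_n-e_{n-1})|\le\delta N^2\big(\varepsilon|e_n|+(1-\varepsilon)|De_n|\big).
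\end{equation}

Let $h=1/N$ and $s=(n+1)h$. For functions $E_0,\dots,E_3$ of $\phi$, prescribe $q_n=E_0+sW$, where
\[
W=\frac{s-h}{2}E_1+\frac{s^2-h^2}{6}E_2+\frac{(s^2-h^2)(s+2h)}{24}E_3 .
\]
Taking differences gives $Ne_n=sG$, where
\[
G=E_1+\frac{s+h}{2}E_2+\frac{(s+h)(s+2h)}{6}E_3 .
\]
This formula is consistent with $e_{-1}=0$, and a second difference gives
\[
N^2(e_n-e_{n-1})=E_1+sE_2+\frac{s(s+h)}{2}E_3 .
\]
We impose
\begin{equation}\label{ends}
D^2E_0=\mathcal KE_1,\qquad E_0+c_1E_1+c_2E_2+c_3E_3=0,
\end{equation}
with $c_r=(1+h)\cdots(1+rh)/(r+1)!$. The second condition says that $q_N=0$. By the first, the left side of \eqref{chaintest} equals $s|H|$, where
\[
H=D^2W-\mathcal KE_2-\frac{s+h}{2}\mathcal KE_3 .
\]
It now suffices to find a nondecaying choice satisfying \eqref{ends} and
\begin{equation}\label{goal}
|H|\le B\big(\varepsilon|G|+(1-\varepsilon)|DG|\big),\qquad s\in[0,1],\ \phi\in\mathbb{R},
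\end{equation}
with an absolute constant $B$. Then \eqref{chaintest} holds as soon as $\delta N\ge B$. We distinguish two cases by an absolute constant $\varepsilon_0>0$, which is fixed in the first case.

{\it Case 1: $\varepsilon\le\varepsilon_0$.}
For $(\varepsilon,\theta)$ near zero, $D$ and $\mathcal K$ are invertible on the mean-zero trigonometric polynomials of degree two. Their inverses depend smoothly on $(\varepsilon,\theta)$. For a small parameter $\tau=(\tau_0,\tau_1)$, set
\[
E_1=\mathcal K^{-1}\sin\phi,\qquad
E_2=\frac{1/2+\tau_0}{\varepsilon}+\mathcal K^{-1}\big(\tau_1\cos\phi-\tfrac12\cos2\phi\big).
\]
Thus $\mathcal KE_2=\sin^2\phi+\tau_0+\tau_1\cos\phi$. Let $E_0$ be $D^{-2}\sin\phi$ plus a constant. Determine that constant and a mean-zero $E_3$ from the second condition in \eqref{ends}.

The term $1/\varepsilon$ disappears from $\mathcal KG$, $\varepsilon G$ and $H$. These three functions are therefore smooth in $(s,\phi)$ and in the parameters $(\tau,\varepsilon,h,\theta)$ near zero. At $\varepsilon=h=\theta=0$, they satisfy
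\begin{align*}
\varepsilon G&=\frac s2\Big(\frac12+\tau_0\Big),\qquad\mathcal KG|_{s=0}=\sin\phi,\\
H|_{s=0}&=-\sin^2\phi-\tau_0-\tau_1\cos\phi .
\end{align*}
At these parameter values, the map $\Psi=(\mathcal KG,\varepsilon G)$ has exactly two zeros on the compact cylinder $[-1,1]\times\mathbb{R}/2\pi\mathbb{Z}$, namely $(0,0)$ and $(0,\pi)$. Its Jacobian in $(s,\phi)$ is nonsingular at both. By compactness and the implicit function theorem, $\Psi$ has exactly two zeros for all small parameters, and they depend smoothly on the parameters. Moreover, $|\Psi|$ is at least a fixed positive multiple of the distance to the nearer zero.

At $\varepsilon=h=\theta=0$, the values of $H$ at the two zeros are $-\tau_0-\tau_1$ and $-\tau_0+\tau_1$. A second application of the implicit function theorem gives a small $\tau=\tau(\varepsilon,h,\theta)$ for which $H$ vanishes at both zeros. The first derivatives of $H$ are uniformly bounded, so $|H|=O(|\mathcal KG|+\varepsilon|G|)$. This proves \eqref{goal} for $\varepsilon\le\varepsilon_0$ and large $N$. The trajectory does not decay, because $D^2q_0=\sin\theta k$.

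{\it Case 2: $\varepsilon>\varepsilon_0$.}
We use the first harmonic only and identify each function with its complex amplitude. The operators $D$ and $\mathcal K$ become multiplication by $d_1$ and by $\varepsilon+(1-\varepsilon)d_1$. Conditions \eqref{ends} hold for
\[
E_0=-1,\quad E_1=\frac{-d_1^2}{\varepsilon+(1-\varepsilon)d_1},\quad E_2=\frac{1-c_1E_1}{c_2},\quad E_3=0 .
\]
At $h=\theta=0$, we have $E_1=1/(\varepsilon+\jj(1-\varepsilon))$ and $E_2=6-3E_1$. Hence $\Re E_1\ge\varepsilon_0$, $|E_1|\le\sqrt2$ and $\Re E_2>0$. For large $N$, it follows that $\Re G\ge\varepsilon_0/2$ on $[0,1]$.

The inequality $\gamma_1<\gamma_2$ gives $\theta<(1-\varepsilon)/\varepsilon_0$. Thus $d_1^2$ and $\varepsilon+(1-\varepsilon)d_1$ are bounded and have imaginary parts $O(1-\varepsilon)$. The same is then true of $E_1$, $E_2$, $G$, $H$ and $H/G$. Since $\Im d_1$ is close to one, we can write
\[
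H/G=\alpha\varepsilon+\alpha'(1-\varepsilon)d_1
\]
with real $\alpha,\alpha'$ bounded by an absolute constant. Multiplying by $Ge^{\jj\phi}$ and taking real parts proves \eqref{goal}. Here $q_0=-\cos\theta k$ does not decay.

(iii) Fix $\gamma_2=1/\bar d$, so that every $I-\gamma_2L^b$ is nonnegative with spectral radius less than one. Suppose the claim fails along a sequence $\gamma_1\to0$. Then there are admissible matrices, unit vectors $x$ and bounded numbers $z$ with $|z|\ge1$ such that
\[
(z-1)\big((z-1)I+\gamma_2L^b\big)x=-\gamma_1L^ax .
\]
Pass to a convergent subsequence. The limit of $(z-1)I+\gamma_2L^b$ is invertible, so $z-1=O(\gamma_1)$. After a further extraction, $(1-z)/\eta$ converges to an eigenvalue of the limiting matrix
\[
(L^b)^{-1}L^a=Q^{-1}(U^b)^{-1}U^aQ .
\]
By triangularity, its eigenvalues are the positive numbers $a_{i,i-1}/b_{i,i-1}$. Hence $|z|<1$ eventually, a contradiction.
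\eproof

\begin{remark}
All weight sequences constructed above are fixed in advance as functions of time, so applying them requires no access to an encrypted state. The results concern the worst case required by Definition~\ref{def-sc}. They do not decide almost sure convergence under a particular probability law for the weights.
\end{remark}

\section{Examples}\label{sec-example}

The first example shows that the gain selection in Theorem~2 of \cite{fang2022} does not guarantee structural consensus. Take one follower, a unit nominal weight and $\delta=1/2$. In the notation of Lemmas~1 and 2 of that paper, choose
\[
r_{\min}=\tfrac12,\quad r_{\max}=\tfrac32,\quad\cot\theta_{\max}=175,\quad\varrho=\tfrac9{25},\quad\kappa=\tfrac98 .
\]
The required inequalities are $\frac25<\frac98<\frac65\cos\theta_{\max}$, and they hold. The prescribed parameters are $\rho=8/7$, $\gamma_1=7/4$ and $\gamma_2=2$. For the common weights $1/2$ and $3/2$, the error matrices are
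\[
F_{1/2}=\begin{bmatrix}1&1\\-7/8&0\end{bmatrix},\qquad
F_{3/2}=\begin{bmatrix}1&1\\-21/8&-2\end{bmatrix}.
\]
Both have spectral radius less than one, but their product has trace $-5/2$. Alternating the two weights therefore gives an exponentially growing solution. By Remark~\ref{rmk-initial}, fixing the weight at $k=0$ does not help. Condition \eqref{sufficient} is a valid replacement for this gain selection.

The second example compares three designs on the bidirectional chain with unit nominal weights. If the weights stay nominal, the gains $\gamma_1=1/8$ and $\gamma_2=1/4$ work for every $N$, by the polynomial in Lemma~\ref{lem-gains} with $0<\mu\le4$.

For a common secret weight, take $a_{i,i-1}=1-\delta$ and $a_{i,i+1}=1+\delta$, and put $R=(1+\delta)/(1-\delta)$. This Laplacian is self-adjoint for the inner product with weights $R^{i-1}$. The Rayleigh quotient of $\mathbf{1}$ gives
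\[
\lambda_*\le\frac{1-\delta}{1+R+\dots+R^{N-1}} .
\]
By Theorem~\ref{thm-common}, suitable gains exist, but $\gamma_1/\gamma_2^2$ must decrease exponentially in $N$ for fixed $\delta$. For separate secret weights, Theorem~\ref{thm-chain} shows that no suitable gains remain once $N\ge C_2/\delta$.

\section{Conclusion}\label{sec-conclusion}

Using one secret weight for both position and velocity makes second order structural consensus solvable on every leader-following network. The eigenvalue $\lambda_*$ governs the usable gains, and $1/2$ is the optimal network-independent factor in \eqref{sufficient}. With separate weights and unit nominal values, only acyclic graphs tolerate every range, and the critical length of a bidirectional chain is of order $1/\delta$. We have not determined the best constants $C_1$ and $C_2$, or the critical range of a general cyclic graph.

\end{document}
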